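# Computational Limits of Harmonic Retrieval of Non-circular Signals on Complete Sparse Rulers

Claude

*Autonomous unpublished manuscript*

## Abstract

A complete sparse ruler on $M$ positions allows $M-1$ uncorrelated sources to be retrieved from the covariance alone, and strict non-circularity is expected to raise this number. This paper shows that, in the worst case and unless P = NP, no polynomial-time method gains even one source. On an explicit family of complete rulers with $O(\sqrt M)$ sensors and few holes in the sum co-array, retrieving $M$ strictly non-circular sources from their exact covariance and pseudo-covariance is NP-hard. The hard sources are equispaced and of equal power, and polynomially many Gaussian snapshots determine their frequencies. Further, with exact data on any complete ruler, low-rank Toeplitz-Hankel covariance reconstruction (LRTHCR) attains at most twice the minimum rank, and we prove that every smaller constant ratio is NP-hard to achieve. In addition, a complete ruler with $M\ge6$ always identifies the augmented covariance of five sources, but it may fail for six.

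## 1. Introduction

Strictly non-circular (NC) sources carry frequency information in both their covariance and their pseudo-covariance. Subspace algorithms such as NC-MUSIC [2] and NC-ESPRIT [3] use the two together, and on a uniform array up to twice as many sources become resolvable [4]. Zhang, Wang, Tian, Leus and Zhang [1] carried this idea to compressed measurements. They minimize the rank of a Toeplitz-Hankel augmented covariance matrix, describe that problem as NP-hard on account of its nonconvexity, and replace the rank by the trace. They analyze the resulting LRTHCR method on complete sparse rulers. This leaves open how much a better algorithm could gain.

Known hardness results do not answer the question. Sparse approximation [7] and low-rank approximation with missing entries [8] are NP-hard; see [9] for a review of the Hankel case. However, those reductions choose the dictionary or the observation pattern freely. A complete ruler reveals the entire Toeplitz covariance [5], so for circular signals with exact data, reconstruction methods such as [6] have nothing left to complete. For NC signals, only some antidiagonals of the Hankel block are missing. We know of no earlier computational lower bound in this setting.

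We determine two sharp limits for exact data. First, frequency retrieval is easy for $M-1$ sources and becomes NP-hard at exactly $M$ sources, even when the frequencies are unique and stable (Theorem 1). The array depends only on the size of the encoded problem, and the problem itself is carried by the NC phases. Second, the best possible approximation ratio for the rank is two, which LRTHCR already attains (Theorem 2). Both are worst-case statements on specially designed rulers. We also show that a complete ruler can first fail to identify the augmented covariance at six sources (Theorem 3). The failure occurs on the array simulated in [1].

Several ingredients have earlier sources. Encoding linear systems in the marginals of a three-way table follows De Loera and Onn [10]. Linear equations in complex numbers of fixed modulus describe planar linkages, whose hardness goes back to Saxe [11]. Haight [12] studied residue sets with all differences but few sums, and our rulers start from a Rohrbach-type basis [13]. The conflict and repetition argument in Theorem 2 is that of [14]. The new steps are to realize such systems on a complete ruler and to make the frequencies depend on their solutions.

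*Notations:* $j=\sqrt{-1}$, and $(\cdot)^T$, $(\cdot)^*$, $(\cdot)^H$ denote transpose, conjugate and conjugate transpose. Intervals $[a,b]$ consist of integers, and $\mu_n$ is the group of $n$-th roots of unity. Sums and differences of sets are taken over all pairs. Throughout, $\epsilon\in(0,1)$ is fixed. We write $\widehat O(\delta)$ for a quantity of modulus at most $M^c\delta$, where the constant $c$ depends at most on $\epsilon$.

## 2. Signal Model

Let $\Omega\subset[0,M-1]$ be a set of $N$ sensors. It is a *complete ruler* if $\Omega-\Omega=[-(M-1),M-1]$. Its *holes* are the elements of $[0,2M-2]$ outside the sum co-array $\Omega+\Omega$. Each of $L$ independent snapshots has the form

$$\mathbf y=\mathbf I_\Omega\sum_{k=1}^K s_k'e^{j\phi_k}\mathbf a(z_k)+\mathbf n,\qquad \mathbf a(z)=[1,z,\dots,z^{M-1}]^T. \tag{1}$$

Here $\mathbf I_\Omega$ selects the rows in $\Omega$, and the *nodes* $z_k=e^{j2\pi f_k}$ are distinct. The amplitudes $s_k'$ are real, zero-mean and uncorrelated, with powers $r_k>0$. The noise $\mathbf n$ is independent of them and is circular white Gaussian with known variance.

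Put $u_k=e^{j2\phi_k}$, and call the list of triples $(z_k,u_k,r_k)$ a *scene*. Its moments

$$t_d=\sum_k r_kz_k^d,\qquad h_s=\sum_k r_ku_kz_k^s \tag{2}$$

define the $M\times M$ matrices $\mathbf T=(t_{a-b})$ and $\mathbf H=(h_{a+b})$, and the augmented covariance

$$\mathbf R_a=\begin{bmatrix}\mathbf T&\mathbf H\\ \mathbf H^*&\mathbf T^*\end{bmatrix}. \tag{3}$$

On a complete ruler, the covariance and pseudo-covariance of $\mathbf y$ amount to the *data*: all $t_d$ with $|d|<M$ and all $h_s$ with $s\in\Omega+\Omega$.

A *$\delta$-completion* is a positive semi-definite (PSD) Toeplitz-Hankel matrix (3) that matches each datum within $\delta$. A *completion* is a $0$-completion. A scene *$\delta$-fits* the data if its $\mathbf R_a$ is a $\delta$-completion.

A scene of $K$ sources is *$C$-stable* if the following holds for all $0\le\delta\le M^{-C}$: every scene of at most $K$ sources that $\delta$-fits its data has the same $K$ frequencies, within $M^C\delta$ modulo one. The competing scene may have arbitrary frequencies, powers and phases.

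The case $K\le M-1$ is classical [15]. The leading block of $\mathbf T$ of order $K+1$ has a one-dimensional kernel, which yields a polynomial whose roots are the nodes. For unit total power, this takes polynomial time whenever the powers and separations are at least $2^{-\mathrm{poly}(M)}$.

All data in our reductions are explicit rational combinations of roots of unity of a common order at most $M$. They may be supplied in that exact form or to any polynomial number of bits.

## 3. Proposed Construction

This section builds the hard instances. We first design rulers with prescribed holes, then express linear systems as Fourier data, and finally tie the frequencies to the solutions of a system.

### 3.1. Complete Rulers with Prescribed Holes

For an integer $Q\ge2$, set

$$\ell=400\,Q^{\lceil1/\epsilon\rceil},\qquad m=4\ell^2,\qquad s_0=\ell^2+1,\qquad M=mQ. \tag{4}$$

Note that $\ell\ge400Q^2$ and $2Q\le M^\epsilon$.

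***Lemma 1:*** For every $I\subset[0,2Q-1]$, one can construct in time polynomial in $Q$ a complete ruler $\Omega\subset[0,M-1]$ with $N\le43\sqrt M$ whose holes are exactly the numbers $s_0+mi$ with $i\in[0,2Q-1]\setminus I$.

*Proof:* We use the following greedy step. Suppose that $\mathcal B\subset[0,W-1]$ has no sum in a set $\mathcal E$, and let $s\notin\mathcal E$. There are $\min(s+1,2W-1-s)$ values of $x$ with both $x$ and $s-x$ in $[0,W-1]$. Adding these two points creates a sum in $\mathcal E$ only if one of them lies in $\mathcal E-\mathcal B$ or is half an element of $\mathcal E$. Hence two new points can cover $s$ while still avoiding $\mathcal E$, provided that

$$\min(s+1,2W-1-s)>2|\mathcal E|(|\mathcal B|+1). \tag{5}$$

For $b\le W$, let $\mathcal N(b,W)$ consist of the left block $[0,b-1]$, the right block $[W-b,W-1]$, and the multiples of $b$ in $[0,W-1]$. Each $d\in[0,W-1]$ is a right-block element minus a multiple of $b$, so this is a complete ruler. It also has no holes:

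- each $s<W$ is a left-block element plus a multiple of $b$;
- each $s\in[W,2W-b-1]$ is a right-block element plus a multiple of $b$;
- each larger $s\le 2W-2$ is a sum of two right-block elements.

Take $\mathcal N(\ell,m)$, which has at most $6\ell$ points, and delete $\ell^2$ and $\ell^2+\ell$. If the above representation of a difference $d$ is lost, then $d\ge m-\ell^2-2\ell>\ell^2+\ell$. Such a $d$ is a surviving point minus a left-block element, so the ruler remains complete.

By size and by residue modulo $\ell$, the only representations of $s_0$ and $s_0+m$ were $1+\ell^2$ and $(m-\ell+1)+(\ell^2+\ell)$. Both are now holes. At most $4\ell$ sums are lost in total, and for each of them the left side of (5) is at least $\ell^2$. Since $\ell^2>4(14\ell+1)$, the greedy step with $\mathcal E=\{s_0,s_0+m\}$ restores all the others. We obtain a complete ruler $\mathcal A\subset[0,m-1]$ with at most $14\ell$ points and exactly these two holes.

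Now put $\Omega_0=\mathcal A+m\,\mathcal N(\lceil\sqrt Q\rceil,Q)$. This is a complete ruler in $[0,M-1]$ with at most $84\ell\sqrt Q$ points. Its holes are exactly the $2Q$ numbers $s_0+mi$.

Restore those with $i\in I$ by the greedy step, with $\mathcal E$ the set of the others. Throughout, $|\mathcal B|+1\le86\ell\sqrt Q=43\sqrt M$. Thus the right side of (5) is at most $344\ell Q^{3/2}<\ell^2$, while its left side is at least $\ell^2$. $\square$

### 3.2. Linear Systems as Fourier Data

Fix an odd integer $D$. Consider equations, indexed by $e=1,2,\dots$, in complex unknowns $x_v$. Equation $e$ sets a nonempty sum of terms $a\,x_v$, with $a\in\pm\mu_D$, equal to $b_e$. For each $v$ choose an integer $n_v\ge2$ that is at least the number of terms containing $x_v$. Let $\kappa=2\sum_v n_v$.

***Lemma 2:*** In time polynomial in $\kappa$ one can construct:

- an odd $n\ge\kappa^3$ of size $O(\kappa^3)$ and a set $S\subset\mathbb Z_n$, both depending only on $\kappa$ and $D$;
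- disjoint sets $X_v\subset\mu_n$ of sizes $2n_v$, with union $X$, and signs $\chi:X\to\{\pm1\}$, all independent of the $b_e$;
- numbers $\gamma_i$, $i\in S$, that are linear in the $b_e$.

With $\widehat Y(i)=\sum_{\xi\in X}Y(\xi)\xi^i$, they have the following properties.

(a) If $x$ solves the system and $Y=\chi x_v$ on each $X_v$, then $\widehat Y(i)=\gamma_i$ on $S$.

(b) If $|\widehat Y(i)-\gamma_i|\le\eta$ on $S$, then some $x$ satisfies $|Y-\chi x_v|\le\kappa\eta$ on each $X_v$ and solves every equation within $\kappa^2\eta$.

*Proof:* Let $p_1,p_2,p_3$ be the first three primes above $\max(\kappa,D)$. Put $n=Dp_1p_2p_3$, and let $\omega=\exp(j2\pi/p_3)$.

Give $x_v$ the copies $(v,l)$, $l\in\mathbb Z_{2n_v}$, with signs $\chi=(-1)^l$. Split the copies of $x_v$ into *first pairs* $\{2l,2l+1\}$, and also into *second pairs* $\{2l+1,2l+2\}$. Each copy is placed at a point $\xi=\xi_1\xi_2\xi_3\xi_4\in\mu_n$, with the factors chosen as follows.

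- The factor $\xi_1\in\mu_{p_1}$ labels the copy's first pair, and $\xi_2\in\mu_{p_2}$ labels its second pair. Both labelings are injective over all pairs of all unknowns. As $n_v\ge2$, different copies receive different points.
- For each term $\pm a\,x_v$ of equation $e$, with $a\in\mu_D$, reserve one first pair of $x_v$. Both of its copies receive $\xi_4=a$. The copy whose sign matches that of the term receives $\xi_3=\omega^e$.
- All remaining factors $\xi_3$ and $\xi_4$ equal one.

Let $S$ consist of the $i$ whose residues modulo $(p_1,p_2,p_3,D)$ have one of the forms $(\ast,0,0,0)$, $(0,\ast,0,0)$ or $(0,0,\ast,1)$. Put $\gamma_i=0$ on the first two families and $\gamma_i=\sum_eb_e(\omega^{ei}-1)$ on the third. The families can overlap only at $i=0$, where these definitions agree.

On the three families, $\widehat Y$ is the discrete Fourier transform of, respectively, the sums of $Y$ over first pairs, the sums of $Y$ over second pairs, and the sums

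$$\Sigma_e=\sum_{\xi\in X:\ \xi_3=\omega^e}\xi_4Y(\xi).$$

In (a), all pair sums vanish and $\Sigma_e=b_e$ for each equation. Moreover, $\sum_X\xi_4Y=0$, because $\xi_4$ is constant on first pairs. Thus $\Sigma_0=-\sum_eb_e$, which proves (a).

In (b), Fourier inversion shows that each pair sum has modulus at most $\eta$ and that $|\Sigma_e-b_e|\le\eta$. Let $x_v$ be the value of $Y$ at the copy $(v,0)$. Moving along consecutive copies gives $|Y-\chi x_v|\le(\kappa-1)\eta$. Substituting into $\Sigma_e$, which has at most $\kappa/2$ terms, proves (b). $\square$

### 3.3. Hiding a Sign in the Frequencies

A *sign system* is a system $\mathbf B\boldsymbol\sigma=\mathbf 0$ in unknowns $\boldsymbol\sigma\in\{\pm1\}^p$, where $p\ge2$ and $\mathbf B$ has nonzero rows with entries in $\{0,\pm1\}$. Call $\beta\in\{\pm1\}$ *feasible* if some solution has $\sigma_1\sigma_2=\beta$. We build data whose nodes must be the roots of $z^M=\beta$ for a feasible $\beta$.

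Apply Lemma 2, with $D=1$ and the smallest admissible $n_v$, to

$$\mathbf B\mathbf x=\mathbf 0,\qquad \mathbf B\mathbf x'=\mathbf 0,\qquad x_1+x_2+x_1'-x_2'=\tfrac65. \tag{6}$$

There are at least four unknowns, so $\kappa\ge16$. For $\lambda\in\{1,j\}$, divide the right sides by $\lambda$ and substitute $\mathbf x=\frac35\boldsymbol\sigma$ and $\mathbf x'=\frac35j\boldsymbol\sigma'$. This gives

$$\mathbf B\boldsymbol\sigma=\mathbf B\boldsymbol\sigma'=\mathbf 0,\qquad(\sigma_1+\sigma_2)+j(\sigma_1'-\sigma_2')=2/\lambda. \tag{7}$$

Solutions of a sign system come in pairs $\pm\boldsymbol\sigma$. Hence (7) is solvable in signs exactly when $\lambda^2$ is feasible.

Let $\theta(\xi)=1$ on the copies of the $x_v$, and $\theta(\xi)=j$ on the copies of the $x_v'$. The map $\xi\mapsto\xi^4$ permutes $\mu_n$, and $n\ge\kappa^3$. We can therefore choose $\xi_0\in\mu_n$ so that $\xi_0^4$ is at least $\kappa^2/2$ grid steps from every $\xi^4$ with $\xi\in X$. Define on $\mu_n$

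$$\alpha(\xi)=\begin{cases}\frac45j\,\theta(\xi),&\xi\in X,\\ -\xi^2,&\xi=\xi_0,\\ \xi^2,&\text{otherwise.}\end{cases} \tag{8}$$

Take $Q=2n$. Let $I$ consist of the $i\in[0,4n-1]$ such that either $i\equiv0\pmod 4$, or $i\equiv1\pmod 4$ and $i\bmod n\in S$. Let $\Omega$ be the ruler of Lemma 1, which depends only on $\kappa$ and $\epsilon$. The data are $\mathbf T=\mathbf I$, $h_s=0$ for $s\not\equiv s_0\pmod m$, and, for $i\in I$,

$$h_{s_0+mi}=g_i:=\begin{cases}\frac1n\sum_{\xi\in\mu_n}\alpha(\xi)\xi^i,&i\equiv0\pmod4,\\[2pt] \gamma_{i\bmod n}/n,&i\equiv1\pmod4.\end{cases} \tag{9}$$

***Lemma 3:*** (a) If $\beta$ is feasible, these data are generated by $M$ sources of power $1/M$ whose nodes are the roots of $z^M=\beta$.

(b) There is a constant $C$ with the following property. If a scene of at most $M$ sources $\delta$-fits these data and $\delta\le M^{-C}$, then, for some feasible $\beta$, its nodes are in one-to-one correspondence with the roots of $z^M=\beta$, with frequency errors at most $M^C\delta$.

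*Proof:* Call a scene *regular* if, for some $|\beta|=1$, its nodes are the roots of $z^M=\beta$, its powers are $1/M$, and its phases have the form $u=z^{-s_0}V(z^m)$ with $|V|=1$. A regular scene has $\mathbf T=\mathbf I$, has $h_s=0$ for $s\not\equiv s_0\pmod m$, and satisfies

$$h_{s_0+mi}=\frac1{2n}\sum_{w^{2n}=\beta}V(w)w^i. \tag{10}$$

Suppose that $\beta=\lambda^2$ with $\lambda\in\{1,j\}$. As $n$ is odd, the points $w$ are $\pm\lambda\xi$ with $\xi\in\mu_n$. Writing $V(\pm\lambda\xi)=\tilde\alpha(\xi)\pm Y(\xi)$ turns (10) into

$$h_{s_0+mi}=\begin{cases}\frac1n\sum_{\xi}\tilde\alpha(\xi)\xi^i,&i\equiv0\pmod4,\\[2pt] \frac\lambda n\sum_{\xi}Y(\xi)\xi^i,&i\equiv1\pmod4.\end{cases} \tag{11}$$

The condition $|V|=1$ becomes

$$|Y|^2=1-|\tilde\alpha|^2,\qquad \operatorname{Re}(\tilde\alpha^*Y)=0. \tag{12}$$

For (a), take a solution of (7). Lemma 2(a) gives a function $Y=\pm\frac35\theta$ on $X$ with $\widehat Y(i)=\gamma_i/\lambda$ on $S$. Extend $Y$ by zero and put $\tilde\alpha=\alpha$. Then (12) holds, and (11) agrees with (9).

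For (b), we take $C$ large and proceed in four steps. Each modification of the scene changes its moments by $\widehat O(\delta)$.

*Step 1: the nodes are equispaced.* Let $\mathbf G$ have the columns $\sqrt{r_k}\,\mathbf a(z_k)$. Then $\|\mathbf G\mathbf G^H-\mathbf I\|_2\le M\delta<\frac12$. Hence $K=M$ and $\|\mathbf G^H\mathbf G-\mathbf I\|_2\le M\delta$. The diagonal entries give $|Mr_k-1|\le M\delta$. For $k\ne l$, the other entries give

$$\tfrac12|z_k^M-z_l^M|\le|\mathbf a(z_k)^H\mathbf a(z_l)|\le2M^2\delta.$$

So every node is within $\widehat O(\delta)$ of a root of $z^M=\beta$, where $\beta=z_1^M$. No two nodes are near the same root, since their inner product would then be near $M$. Move the nodes to these roots and set the powers to $1/M$.

*Step 2: the scene is regular.* In terms of the scene's own moments, Fourier inversion gives $u(z)=\sum_{s=0}^{M-1}h_sz^{-s}$. Every $s\not\equiv s_0\pmod m$ is observed and has $h_s=\widehat O(\delta)$. Thus $z^{s_0}u(z)$ varies by $\widehat O(\delta)$ among nodes with the same $z^m$. Making it constant on each such group yields a regular scene.

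*Step 3: $\beta$ is close to $\pm1$.* Put $P(\zeta)=\sum_{k=0}^{n-1}g_{4k}\zeta^{-k}$, so that $P(\xi^4)=\alpha(\xi)$ on $\mu_n$. By (10) and $\mu_4\cap\mu_{2n}=\{\pm1\}$,

$$\tfrac12\big(V(w)+V(-w)\big)=P(w^4)+\widehat O(\delta).$$

Hence $|P(\zeta)|\le1+\widehat O(\delta)$ at every root of $\zeta^n=\beta^2$. We show that the sign reversal at $\xi_0$ makes $|P|$ overshoot one unless $\beta^2$ is close to one.

Let $\mathcal D(\psi)=\sin(\pi\psi)/(n\sin(\pi\psi/n))$, and write $\zeta=\xi^4e^{j2\pi\psi_\xi/n}$ with $|\psi_\xi|\le n/2$. Trigonometric interpolation of (8) gives

$$\zeta^{(n-1)/2}P(\zeta)=1-2\mathcal D(\psi_{\xi_0})-\sum_{\xi\in X}\big(1-\xi^{-2}\alpha(\xi)\big)\mathcal D(\psi_\xi). \tag{13}$$

Let $\beta^2=e^{j2\pi\vartheta}$ with $|\vartheta|\le\frac12$. Choose the root $\zeta$ with $\psi_{\xi_0}=\vartheta+1$ if $\vartheta\ge0$, and with $\psi_{\xi_0}=\vartheta-1$ otherwise. Then

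$$-2\mathcal D(\psi_{\xi_0})\ge\frac4{3\pi}|\sin\pi\vartheta|.$$

For $\xi\in X$ we have $|\psi_\xi|\ge\kappa^2/2-2$, and so $|\mathcal D(\psi_\xi)|\le|\sin\pi\vartheta|/(\kappa^2-4)$. The sum in (13) has $\kappa$ terms, with coefficients of modulus at most two. As $\kappa\ge16$,

$$|P(\zeta)|\ge1+\Big(\frac4{3\pi}-\frac{2\kappa}{\kappa^2-4}\Big)|\sin\pi\vartheta|\ge1+\tfrac14|\sin\pi\vartheta|.$$

Therefore $\vartheta=\widehat O(\delta)$. Rotate all nodes by $\widehat O(\delta)$, keeping the values of $V$, so that $\beta=\lambda^2$ with $\lambda\in\{1,j\}$.

*Step 4: $\beta$ is feasible.* The multiples of four in $I$ cover all residues modulo $n$. So (9) and (11) give $\tilde\alpha=\alpha+\widehat O(\delta)$. By (12), $Y=\widehat O(\sqrt\delta)$ outside $X$, and $Y=\pm\frac35\theta+\widehat O(\delta)$ on $X$.

The second line of (11) now gives $\widehat Y(i)=\gamma_i/\lambda+\widehat O(\sqrt\delta)$ on $S$. By Lemma 2(b), some sign vectors satisfy (7) within $\widehat O(\sqrt\delta)$. The residuals are Gaussian integers, so they vanish when $C$ is large. Hence $\beta$ is feasible. $\square$

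## 4. Performance Limits

This section derives the two computational limits. The first concerns the number of sources.

***Theorem 1:*** For each $\epsilon\in(0,1)$, there are a constant $C$ and an explicit sequence of complete rulers, with $N\le43\sqrt M$ and at most $M^\epsilon$ holes, for which the following holds. Consider the $C$-stable scenes of $K=M$ sources of power $1/M$ whose nodes are either the roots of $z^M=1$ or those of $z^M=-1$. The task is to find the frequencies within $1/(5M)$.

(a) Unless P = NP, no polynomial-time algorithm performs this task for all these scenes from the exact data.

(b) Suppose that the amplitudes are jointly Gaussian and the noise variance is one. Then $L=M^{2C+6}$ snapshots suffice to perform the task with probability $1-O(1/M)$. However, unless NP $\subseteq$ BPP, no randomized polynomial-time algorithm that draws snapshots succeeds with probability $2/3$ for all these scenes.

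*Proof:* Set splitting asks for a two-coloring in which none of a given list of sets is monochromatic. It is NP-complete for sets of size two or three [16, problem SP4]. Encode a pair by $\sigma_a+\sigma_b=0$, and a triple by $\sigma_a+\sigma_b+\sigma_c+\sigma_d=0$ with a fresh unknown $\sigma_d$. This shows that solvability of sign systems is NP-hard.

Assume an algorithm as in (a) for the rulers of Section 3.3. The two candidate frequency grids are offset by $1/(2M)$, so its output determines $\beta$. Given a sign system, do the following for $v=2,\dots,p$:

1. Build the data of Section 3.3, with $\sigma_v$ in the role of $\sigma_2$.
2. Run the algorithm for its allotted time to obtain a sign $\beta_v$. If it gives no valid output, take $\beta_v=1$.
3. Append the equation $\sigma_1-\beta_v\sigma_v=0$ to the system.

A solvable system remains solvable in each round. If both signs are feasible, this is immediate. If only one is feasible, Lemma 3 shows that the data come from a $C$-stable scene of the stated kind, so the algorithm returns that sign. Hence the original system is solvable exactly when $(1,\beta_2,\dots,\beta_p)$ solves it. This proves (a).

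For (b), put $\delta=M^{-C-2}$. Each datum has an unbiased estimate of variance $O(1/L)$ from one pair of sensors. By Chebyshev's inequality, all $O(M)$ estimates are within $\delta/2$ with probability $1-O(1/M)$. In that event, some scene of at most $M$ sources $\delta/2$-fits the estimates. Any such scene $\delta$-fits the true data, so its frequency errors are at most $M^{-2}$.

Conversely, the snapshots are zero-mean Gaussian, and their law is determined by the data. As real vectors they have covariance at least $\frac12\mathbf I$. The reduction can therefore simulate them without knowing the phases, to polynomially many bits and with negligible total variation error. Majority voting makes every round reliable, and the final check never accepts an unsolvable system. $\square$

*Remark 1:* The threshold $K=M$ is sharp, since $M-1$ sources are retrieved from $\mathbf T$ alone. The holes are essential to the construction. Equispaced sources satisfy $h_{s+M}=\beta h_s$, so a single observed pair $s,s+M$ with $h_s\ne0$ would reveal $\beta$.

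We turn to the rank. With exact data and zero fitting tolerance, LRTHCR minimizes the trace over all completions.

***Theorem 2:*** (a) On a complete ruler, every completion, and in particular the LRTHCR solution for exact data, has at most twice the minimum rank among completions.

(b) For each $\epsilon\in(0,1)$, there is a constant $C$ such that it is NP-hard to distinguish the following cases, given $\Omega$, the data and $K<M$:

- the data are generated by $K$ strictly NC sources, so that some completion has rank $K$;
- every $M^{-C}$-completion has rank at least $(2-\epsilon)K$.

This holds on complete rulers with $N\le43\sqrt M$ and at most $M^\epsilon$ holes.

*Proof:* All completions share the block $\mathbf T$. A PSD matrix (3) is the Gram matrix of two families of vectors, each of rank $\operatorname{Rank}(\mathbf T)$. Hence

$$\operatorname{Rank}(\mathbf T)\le\operatorname{Rank}(\mathbf R_a)\le2\operatorname{Rank}(\mathbf T),$$

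which proves (a).

For (b), we use the following consequence of Håstad's theorem [17]. For CNF formulas with three literals per clause, it is NP-hard to distinguish satisfiable formulas from those in which every assignment satisfies at most $9/10$ of the clauses.

*The linear system.* Fix $\nu$ with $(9/10)^\nu\le\epsilon/2$, and let $D=3^\nu$ and $c_D=\cos(\pi/D)$. Since $0<c_D<1$, there is a rational $\rho$ with

$$\sqrt{1+8c_D^2}\le2\rho<1+2c_D. \tag{14}$$

Introduce an unknown $x_v$ for each ordered $\nu$-tuple $v$ of clauses. A *label* of $v$ selects one literal from each of its clauses, and we identify the $D$ labels with $\mu_D$. Two labeled tuples $(v,a)$ and $(v',a')$, possibly equal, *conflict* if together they select a literal and its negation. For each conflict, introduce two fresh slack unknowns $w,w'$ and the equation

$$a^*x_v+a'^*x_{v'}+w+w'=-1. \tag{15}$$

Assign the *radius* $1$ to tuple unknowns and $\rho$ to slack unknowns. If there are $W$ equations, apply Lemma 2 with $n_v=\lceil8W/\epsilon\rceil+2$ for tuple unknowns and $n_v=2$ for slack unknowns. Copies of slack unknowns then form at most an $\epsilon/2$ fraction of $X$.

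*The data.* Apply Lemma 1 with $Q=2n$ and $I=\{i\in[0,4n-1]:i\bmod n\in S\}$. Put

$$q=mn=M/2,\qquad Z=\{z:z^m\in X\}\subset\mu_q,\qquad K=|Z|=m\kappa<M.$$

If $z^m\in X_v$, let $mr_z$ be the radius of the unknown $v$. For all other $z\in\mu_q$, let $r_z=0$. The data are $t_d=\sum_zr_zz^d$, $h_s=0$ for $s\not\equiv s_0\pmod m$, and $h_{s_0+mi}=\gamma_{i\bmod n}$ for $i\in I$.

*Satisfiable formulas.* Fix a satisfying assignment, and let each $x_v$ be a label that selects only true literals. In (15), the numbers $b=a^*x_v$ and $b'=a'^*x_{v'}$ lie in $\mu_D$ and are not both one. So at least two of $b$, $b'$ and $b^*b'$ differ from one, and

$$|1+b+b'|^2=3+2\operatorname{Re}(b+b'+b^*b')\le5+4\cos(2\pi/D)=1+8c_D^2.$$

Every complex number of modulus at most $2\rho$ is a sum of two numbers of modulus $\rho$. By (14), the system therefore has a solution in which every modulus equals the assigned radius. Let $Y$ be given by Lemma 2(a). The $K$ sources with nodes $z\in Z$, powers $r_z$ and phases defined by $r_zu_z=z^{-s_0}Y(z^m)/m$ generate the data.

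*Formulas that are at most $9/10$ satisfiable.* Let $\mathbf R'$ be a $\delta$-completion with entries $t_d'$ and $h_s'$, where $\delta=M^{-C}$. Since $t_q=t_0$, the Cauchy-Schwarz inequality for the PSD form $\mathbf R'$ gives

$$|h'_{s+q}-h'_s|^2\le t_0'\,(2t_0'-2\operatorname{Re}t_q')\le4\delta t_0',\qquad0\le s<q.$$

For $z\in\mu_q$, put $c_z=\frac1q\sum_{s=0}^{q-1}h_s'z^{-s}$. It follows that $h_s'=\sum_zc_zz^s+\widehat O(\sqrt\delta)$ for $0\le s<2q$.

Take the principal submatrix of $\mathbf R'$ on the first $q$ indices of each block. Apply to it the congruence by $\operatorname{blkdiag}(\mathbf F,\mathbf F^*)^{-1}$, where $\mathbf F=(z^a)_{0\le a<q,\ z\in\mu_q}$. The result is PSD. In operator norm, it lies within some $\eta=\widehat O(\sqrt\delta)$ of the direct sum of the matrices

$$\begin{bmatrix}r_z&c_z\\c_z^*&r_z\end{bmatrix},\qquad z\in\mu_q,$$

whose eigenvalues are $r_z\pm|c_z|$. Call $z\in Z$ *tight* if $|c_z|\ge r_z-\eta$. For large $C$ we have $r_z>\eta$ on $Z$, and Weyl's inequality yields

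$$|c_z|\le r_z+\eta\quad(z\in\mu_q),\qquad \operatorname{Rank}(\mathbf R')\ge2K-\#\{\text{tight nodes}\}. \tag{16}$$

Define $Y(\xi)=\frac1n\sum_{i=0}^{n-1}h'_{s_0+mi}\xi^{-i}$ on $\mu_n$. Then $c_z=z^{-s_0}Y(z^m)/m+\widehat O(\delta)$. By (16), $Y=\widehat O(\sqrt\delta)$ outside $X$, and hence $\widehat Y(i)=\gamma_i+\widehat O(\sqrt\delta)$ on $S$.

Lemma 2(b) now gives values of the unknowns with three properties, each valid within $\widehat O(\sqrt\delta)$. They solve (15), their moduli are at most the radii, and $|x_v|=1$ for every tuple $v$ that has a tight node. Give each such tuple the label nearest to $x_v$. If two of these labels conflicted, then (15) would imply

$$2\rho\ge\operatorname{Re}(1+a^*x_v+a'^*x_{v'})-\widehat O(\sqrt\delta)\ge1+2c_D-\widehat O(\sqrt\delta),$$

which contradicts (14) for large $C$.

Thus a single assignment satisfies all clauses of all these tuples, so they form at most a $(9/10)^\nu\le\epsilon/2$ fraction of the tuples. Including the slack unknowns, at most $\epsilon K$ nodes are tight. By (16), $\operatorname{Rank}(\mathbf R')\ge(2-\epsilon)K$. $\square$

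*Remark 2:* Theorem 2 also proves and strengthens the hardness asserted for the penalized problem [1, (13)]. Its objective is $\tau\operatorname{Rank}(\mathbf R_a)$ plus half the squared Frobenius fitting error. Round the data to precision $M^{-C-2}$ and take $\tau=M^{-2C}/(16K)$.

In the first case of Theorem 2(b), the optimal value is at most $(1+32M^{-2})\tau K$. In the second it is at least $(2-\epsilon)\tau K$, because a feasible matrix that is not an $M^{-C}$-completion pays at least $M^{-2C}/8=2\tau K$ for its fit. Hence the optimal value is NP-hard to approximate within any constant factor below two, even for entries of $O(\log M)$ bits.

## 5. A Six-Source Example

The hard instances above are large. This section shows that the underlying ambiguity of completions already appears with four sensors, and it determines how many sources are needed.

***Theorem 3:*** (a) On a complete ruler with $M\ge6$, the data of any scene with $K\le5$ have a unique completion.

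(b) Let $\Omega=\{0,1,4,6\}+6\mathcal R$, where $\mathcal R$ is any complete ruler, including $\{0\}$. Then $\Omega$ is a complete ruler, and two scenes with $K=6$ have the same data while their augmented covariances differ by at least $6M$ in Frobenius norm.

*Proof:* (a) Let $\mathbf A=[\mathbf a(z_1),\dots,\mathbf a(z_K)]$, and let $\mathbf H'$ be the Hankel block of any completion. Positivity places its columns in the range of $\mathbf T$, which is that of $\mathbf A$. By symmetry, $\mathbf H-\mathbf H'=\mathbf A\mathbf E\mathbf A^T$ for some $\mathbf E$. The first $M-1$ rows of $\mathbf A$ have full column rank, so the Hankel property forces $\mathbf E$ to commute with $\operatorname{diag}(z_k)$. Hence $\mathbf E$ is diagonal.

Suppose that its nonzero entries are $e_1,\dots,e_k$ with $k\ge1$. Write $\mathbf z^d=(z_1^d,\dots,z_k^d)$, and let $U$ be the span of the $\mathbf z^a$ with $a\in\Omega$. The nondegenerate bilinear form $\sum_ie_ip_iq_i$ vanishes on $U\times U$. Therefore $1\le\dim U\le k/2\le5/2$, and in particular $k\ge2$.

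A complete ruler contains two consecutive integers $a$ and $a+1$. The vectors $\mathbf z^a$ and $\mathbf z^{a+1}$ are independent, so they form a basis of $U$ and $k\ge4$. Every $\mathbf z^d$ with $|d|<M$ is the entrywise product of a vector in $U$ and the conjugate of another. It thus lies in the span of $\mathbf z^{-1},\mathbf z^0,\mathbf z^1$. This contradicts the independence of $\mathbf z^0,\dots,\mathbf z^3$.

(b) The differences of $\{0,1,4,6\}$ fill $[-6,6]$, so $\Omega$ is complete, and $M\equiv1\pmod6$. Its residues modulo six are $0$, $1$ and $4$, so no sum is congruent to three.

Take the nodes $z\in\mu_6$ with unit powers, and take either $u=z^3$ or $u=-z^3$. Then $h_s=\pm6$ for $s\equiv3\pmod6$, and $h_s=0$ otherwise. The two scenes therefore have the same data. Their Hankel blocks differ by $12$ in at least $M(M-1)/6$ entries. The squared distance between their augmented covariances is thus at least $48M(M-1)\ge36M^2$. $\square$

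*Remark 3:* The choice $\mathcal R=\{0\}$ is the array $\{1,2,5,7\}$ simulated in [1], indexed from zero. With Gaussian amplitudes, the two scenes give identically distributed snapshots. Every estimator of $\mathbf R_a$ then errs by at least $3M$ with probability at least $1/2$ on one of them, for every $L$.

Theorem 1 of [1] assumes that $\Omega\cup(\Omega+M)$ is a complete ruler. In the usual sense of the term, this is equivalent to completeness of $\Omega$. Under that reading the error bound of [1] cannot hold at $K=6$, and the step that fails is [1, (26)]. If the assumption is meant to exclude holes as well, it excludes this example together with the simulated array.

## 6. Conclusion

This paper identifies worst-case limits on exploiting non-circularity with complete sparse rulers. With exact data, frequency retrieval passes from polynomial time at $M-1$ sources to NP-hardness at $M$ sources, although polynomially many snapshots determine the hard frequencies. The factor two attained by LRTHCR for the rank cannot be improved unless P = NP. These lower bounds use designed phases and designed arrays, and they do not address random phases or standard geometries such as nested arrays.
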